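\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PH}{\widehat{\mathbb{P}}}
\newcommand{\T}{\mathcal{T}_2}
\newcommand{\DN}{\mathcal{D}_N}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title[Matching the Empirical Distribution with Few Atoms]{Matching the Empirical Distribution with Few Atoms: Sharp Support Sizes in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
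A discrete approximation of an unknown distribution is cheaper to use when it has few atoms, and so the empirical distribution of $N$ samples is often compressed. We determine how far it can be compressed without becoming less accurate. We ask for the least $M$ such that some estimator with $M$ atoms has, at \emph{every} distribution with finite variance, a mean squared $2$-Wasserstein error no larger than that of the empirical distribution. The answer is of order $N^{3/4}$ on the line and of order $N$ in every dimension $d\ge2$. If the error may grow by a fixed factor $1+\varepsilon$, the answer becomes $\sqrt N$ on the line, $N/\log N$ in the plane, and $N$ for $d\ge3$. On the line we obtain the whole trade-off between $M$ and $\varepsilon$. The upper bounds are attained by explicit estimators that need no assumption on smoothness, support or higher moments. The lower bounds hold for all estimators. The linear lower bound in the plane, which convergence rates do not predict, comes from a family of distributions on a fractal tree.
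\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\DN=(x_1,\dots,x_N)$ be i.i.d.\ samples from an unknown distribution $\PP$ on $\R^d$. The default estimate of $\PP$ is the empirical distribution $\PP_N$, whose error in Wasserstein distance has been studied in great detail \cite{akt,bl,fg,wb}. Its drawback is its size: the cost of later computations, such as distributionally robust optimization \cite{mk}, grows with the number of atoms. For this reason, Figueiredo, Adams and Laurenti \cite{fal} replace $\PP_N$ by a clustered distribution with $M\ll N$ atoms. On their benchmarks its confidence bounds are usually tighter than the standard bounds for $\PP_N$, which suggests that a much smaller support can be had for free. Their comparison, however, is between two upper bounds, and it leaves open how the errors themselves compare. We therefore ask: \emph{how many atoms does an estimator need in order to be as accurate as the empirical distribution, whatever $\PP$ is?}

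Convergence rates suggest an answer. For the uniform distribution on a cube, the best approximation with $M$ atoms has squared error of order $M^{-2/d}$ \cite{gl}. The mean squared error of $\PP_N$ is of order $1/N$, $(\log N)/N$ and $N^{-2/d}$ for $d=1$, $d=2$ and $d\ge3$. Equating the two gives $\sqrt N$, $N/\log N$ and $N$ atoms. This computation concerns a single distribution and ignores constants. We prove that its conclusion holds for all distributions at once, provided a fixed relative loss of accuracy is tolerated. When no loss is tolerated, it fails in both low dimensions. On the line a polynomial saving survives, but the exponent is $3/4$. In the plane only a constant factor can be saved. Table~\ref{tab:main} summarizes the results.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Mean squared error allowed, at every $\PP$ & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
that of $\PP_N$ & $N^{3/4}$ & $N$ & $N$\\
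$1+\varepsilon$ times that of $\PP_N$, with $\varepsilon>0$ fixed & $N^{1/2}$ & $N/\log N$ & $N$\\
\bottomrule
\end{tabular}
\medskip
\caption{Necessary and sufficient number of atoms, up to constant factors.}\label{tab:main}
\end{table}

Our approach views compression without loss as an exchange. An estimator first removes some sampling noise from $\PP_N$, and then spends the gain on quantization. The question is how much noise can be removed without knowing anything about $\PP$. On the line, we show that averaging order statistics about $\sqrt N$ ranks apart always gains enough to pay for $N^{3/4}$ atoms. For the lower bounds, we construct priors under which $\PP_N$ is so close to the Bayes estimator that little is left to spend. In the plane this is delicate, because fluctuations at all scales contribute to the transport cost \cite{akt}. Our prior sends the large-scale fluctuations along a hierarchy of thin roads that carry little of the mass. It then becomes possible to compute both the Bayes risk and the risk of $\PP_N$ to within the squared distance between neighboring support points.

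Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:construction} describes the estimators. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable $Z$. The set of distributions on $\R^d$ with finite second moment is $\mathcal P_2(\R^d)$, and $V=\E\|x_1-\E x_1\|^2$ is the variance of $\PP$. The empirical distribution is $\PP_N=\frac1N\sum_i\delta_{x_i}$. An \emph{estimator with $M$ atoms} is a probability distribution $\PH$ that is computed from $\DN$, and possibly from independent randomness, and that always has at most $M$ support points. Its locations and weights are unrestricted. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $N\ge N_0$ for a large absolute constant $N_0$.

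\subsection{Wasserstein Distance}
For $\mu,\nu\in\mathcal P_2(\R^d)$, the squared $2$-Wasserstein distance is
\[
\T(\mu,\nu)=\mathbb W_2(\mu,\nu)^2=\inf_{\gamma}\int\|x-y\|^2\,d\gamma(x,y),
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. On the line, $\T$ is the squared $L^2(0,1)$ distance between the quantile functions. The \emph{risk} of $\PH$ is $\E\T(\PH,\PP)$, and
\[
R=R_N(\PP)=\E\T(\PP_N,\PP)
\]
is the risk of the empirical distribution.

We reduce supports by the splitting operation of Pag\`es and Wilbertz \cite{pw}. To \emph{round} an atom lying in a cube of side $h$ is to distribute its mass over the vertices of the cube, with the multilinear weights that preserve its mean. Suppose that $\mu'$ is obtained from $\mu=\frac1N\sum_i\delta_{z_i}$ by rounding each $z_i$ in a cube of side $h_i\ge0$. Then
\begin{equation}\label{eq:round}
\T(\mu',\PP)\le\T(\mu,\PP)+\frac{d}{4N}\sum_{i=1}^Nh_i^2 .
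\end{equation}
Indeed, compose an optimal coupling with the random choice of a vertex and expand the square. The cross term has mean zero.

\section{Theoretical Results}\label{sec:results}

\subsection{The Optimal Support Size}
For $\varepsilon\ge0$, let $M_d(N,\varepsilon)$ be the least $M$ for which some estimator with $M$ atoms satisfies
\begin{equation}\label{eq:def}
\E\T(\PH,\PP)\le(1+\varepsilon)\,R_N(\PP)\qquad\text{for every }\PP\in\mathcal P_2(\R^d).
\end{equation}
The comparison is made at each $\PP$ separately, so the estimator must keep every adaptive property of the risk of $\PP_N$. Trivially, $M_d(N,\varepsilon)\le N$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,N_0$ such that the following holds for all $N\ge N_0$ and $\varepsilon\in[0,1]$, with the convention $1/0=\infty$.
\begin{enumerate}
\item[(i)] On the line,
\[
c\min\big\{N^{3/4},\sqrt{N/\varepsilon}\big\}\le M_1(N,\varepsilon)\le C\min\big\{N^{3/4},\sqrt{N/\varepsilon}\big\}.
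\]
\item[(ii)] In the plane,
\[
\frac{cN}{\log N}\le M_2(N,\varepsilon)\le\frac{CN}{\varepsilon\log N},
\qquad\text{and}\qquad
M_2(N,\varepsilon)\ge cN\ \text{ if }\ \varepsilon\le(\log N)^{-3}.
\]
\item[(iii)] For every $d\ge3$, we have $cN\le M_d(N,\varepsilon)\le N$.
\end{enumerate}
\end{theorem}

The estimators that attain the upper bounds are deterministic. The lower bounds only use distributions on a known bounded set, so after rescaling they also hold in the setting of \cite{fal}. In particular, in dimension $d\ge2$, every clustering method with $o(N)$ atoms is strictly less accurate than $\PP_N$ at some distribution on the unit cube, once $N$ is large.

\begin{remark}[Comparison with existing literature]
To our knowledge, $M_d(N,\varepsilon)$ has not been studied before. The analyses of clustered estimators in \cite{cr,fal} bound their error, but do not compare it with the actual error of $\PP_N$. Boedihardjo \cite{bo} compares the error of $\PP_N$ with optimal quantization errors for general distributions, up to logarithmic factors. Kernel thinning \cite{dm} reduces a sample to $\sqrt N$ points with comparable error in a kernel distance, under conditions on the kernel and the tails. It is classical that smoothing improves on the empirical distribution function and on sample quantiles to second order \cite{read,sm}, but these results are asymptotic at a fixed, sufficiently regular distribution. An improvement at all distributions at once is a different matter: for weighted quadratic losses on the distribution function, none exists \cite{ck}.
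\end{remark}

\subsection{Where Compression Must Lose}
The two lower bounds that rates do not predict follow from the next result. In it, $\PP$ is drawn from a prior, and $\E$ also averages over $\PP$.

\begin{proposition}\label{prop:lower}
For every $N\ge N_0$ there are priors with the following properties, for every $M$ and every estimator $\PH$ with $M$ atoms.
\begin{enumerate}
\item[(a)] A prior on densities on $[0,1]$ for which $\E\T(\PP_N,\PP)\le C/N$ and
\[
\E\T(\PH,\PP)-\E\T(\PP_N,\PP)\ge cM^{-2}-CN^{-3/2}.
\]
\item[(b)] A prior on distributions on a finite subset of $\mathbb Z^2$ for which $\E\T(\PP_N,\PP)\le C\log^3N$ and
\[
\E\T(\PH,\PP)-\E\T(\PP_N,\PP)\ge c(N/M)^{3/4}-C.
\]
\end{enumerate}
\end{proposition}

In (a), the logarithm of the density resembles a Brownian path. The posterior mean of the quantile function is then within $O(N^{-3/4})$ of the empirical quantile function, an exponent familiar from Bahadur's representation \cite{ba}. In (b), the distributions live on an H-tree, the space-filling layout known from circuit design, with widened gaps between its branches. The gaps make it unprofitable to move mass except along the tree. They are still narrow enough for the tree to have about $N$ leaves in a region of area about $N$.

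\subsection{A Constant Fraction Can Always Be Saved}
Although the order $N$ is optimal for $d\ge2$, the full support of $\PP_N$ is not needed.

\begin{proposition}\label{prop:fraction}
For every $d$ there are $\alpha_d>0$ and $N_d$ such that $M_d(N,0)\le(1-\alpha_d)N$ for all $N\ge N_d$.
\end{proposition}

The estimator replaces unusually tight triples of samples by pairs of atoms. It pays for this by splitting a smaller number of other atoms in two.

\section{Support Construction}\label{sec:construction}

We first describe the estimator on the line. Let $X_1\le\dots\le X_N$ be the sorted sample. The \emph{midrange} of three numbers is the average of the largest and the smallest. Let $\mh$ be the average midrange of all $\binom N3$ triples of samples. In $\R^d$ we define $\mh$ coordinate by coordinate.

Ranks near the extremes fluctuate less than central ones, so we work in windows. Their centers are the numbers $z=\frac N2(\frac78)^r$ and $z=N-\frac N2(\frac78)^r$, $r=0,1,\dots$, for which $n:=\min\{z,N-z\}\ge\sqrt N$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $[-\frac13,\frac13]$. For each window put
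\begin{equation}\label{eq:window}
\begin{gathered}
b=\lceil\sqrt n\,\rceil,\qquad W(x)=\int_{-\infty}^x\chi\Big(\frac{s-z}{n}\Big)ds,\qquad w_i=W(i)-W(i-1),\\
Y_i=X_{i+b}-X_i,\qquad v_i=w_{i-b}Y_{i-b}-w_iY_i,
\end{gathered}
\end{equation}
where terms with zero weight are omitted. We write $n_z,b_z,v^z$ when the window matters.

\begin{algo}[the line]\label{alg:line}
The parameters are $\eta,\alpha\ge0$ and a positive integer $k_z$ for each window.
\begin{enumerate}
\item Set $Z_i=X_i-\eta(X_i-\mh)-\alpha\sum_z\frac{n_z}{N}v_i^z$, and give each $Z_i$ mass $1/N$.
\item For each window, cut $\{i:|i-z|\le n_z/8\}$ into blocks of $b_z$ consecutive indices, the last one possibly shorter.
\item For each block, divide the range of its values $Z_i$ into $k_z$ equal intervals, and round each $Z_i$ in its interval. An index in several blocks is rounded only once, and an index in no block is left alone.
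\end{enumerate}
\end{algo}

For a tolerance $\varepsilon>0$, rounding alone suffices: we take $\eta=\alpha=0$ and $k_z\asymp\varepsilon^{-1/2}$. For no loss, we take $\eta\asymp1/N$, a small constant $\alpha$, and $k_z\asymp\sqrt{Nb_z/n_z}$. The terms $v^z$ then perform the local averaging that pays for the rounding. The slight shrinkage towards $\mh$, in the spirit of James and Stein \cite{js}, absorbs the errors caused by the windows.

In the plane we use the grids of half-open squares with side $2^r$, $r\in\mathbb Z$. A square is \emph{occupied} if it contains a sample. Atoms are allocated by the square-root rule of quantization theory \cite{gl}.

\begin{algo}[the plane]\label{alg:plane}
The parameter is $K\ge1$.
\begin{enumerate}
\item If there are at most $N^{3/4}$ distinct samples, set $\ell=S=0$ and return $\PP_N$.
\item Otherwise let $\ell$ be the smallest grid side with at most $N^{3/4}$ occupied squares. Let $n_A$ be the number of samples in the square $A$ of this grid, and let $S=\sum_A\sqrt{n_A}$.
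\item Divide each occupied $A$ into $k_A^2$ equal squares, where $k_A=\lceil(K\sqrt{n_A}/S)^{1/2}\rceil$, and round each sample in its small square.
\end{enumerate}
\end{algo}

The analysis rests on a version of the lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{akt} that holds for every distribution.

\begin{proposition}\label{prop:akt}
For every $\PP\in\mathcal P_2(\R^2)$, we have $R_N(\PP)\ge cN^{-2}(\log N)\,\E[\ell^2S^2]$.
\end{proposition}

\begin{remark}[Confidence bounds]
Algorithm~\ref{alg:plane}, and Algorithm~\ref{alg:line} with $\eta=\alpha=0$, only round $\PP_N$. The last term in \eqref{eq:round}, call it $\Delta$, is observable. Any confidence radius $r$ for $\mathbb W_2(\PP_N,\PP)$ thus gives the radius $\sqrt{r^2+\Delta}$ for $\mathbb W_2(\PH,\PP)$, at the same confidence level.
\end{remark}

\section{Conclusion}

We have determined, in every dimension and up to constant factors, how many atoms are needed to match the empirical distribution at all distributions, either exactly or within a fixed factor. For $d\ge3$, supports as small as those in \cite{fal} can match $\PP_N$ only for particular distributions, so they have to be justified by assumptions or by the data.

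The results are theoretical. We have not optimized the constants, and those produced by the proofs are far from practical. Three questions remain open: the exact dependence of $M_2(N,\varepsilon)$ on $\varepsilon$ for $(\log N)^{-3}\ll\varepsilon\ll1$, the behavior of $M_d(N,0)/N$ as $d$ grows, and the analogue of Table~\ref{tab:main} for Wasserstein distances of other orders.

\newpage
\section{Appendix}

Section~\ref{app:lemmas} contains two auxiliary lemmas. Section~\ref{app:main} proves Theorem~\ref{thm:main} from Propositions~\ref{prop:lower} and~\ref{prop:akt}. The remaining sections prove the three propositions.

\subsection{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:shrink}
Let $\PP\in\mathcal P_2(\R^d)$, and let $\gamma$ be an optimal coupling of $\PP_N$ and $\PP$. Then
\[
V\le NR,\qquad 2\,\E\!\int\langle x-\mh,x-y\rangle\,d\gamma\ge\frac R{25},\qquad\E\!\int\|x-\mh\|^2d\PP_N\le CNR.
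\]
\end{lemma}

\begin{proof}
We may assume that $\PP$ is centered. Let $\bar x$ be the sample mean. Since $2\langle x-\mh,x-y\rangle=\|x-y\|^2+\|x-\mh\|^2-\|y-\mh\|^2$, the left side of the second claim equals $R-2\E\langle\mh,\bar x\rangle$. The left side of the third is at most $CV$. It therefore suffices to show that
\begin{equation}\label{eq:cov}
V\le NR\qquad\text{and}\qquad2\E\langle\mh,\bar x\rangle\le0.96R.
\end{equation}
As $R$ is at least the sum of the risks of the coordinate marginals, we may take $d=1$.

Expand the quantile function as $Q=\sum_{k\ge1}a_kp_k$, where $p_k$ are the orthonormal Legendre polynomials on $[0,1]$. The quantity $\frac1N\sum_i(\E X_i)^2$ is the quadratic form at $Q$ of the Bernstein--Durrmeyer operator of degree $N-1$. This operator has eigenfunctions $p_k$ and eigenvalues $\lambda_k=\prod_{j=1}^k\frac{N-j}{N+j}$ \cite{de}. Hence, for large $N$,
\begin{equation}\label{eq:spectral}
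NR\ge\sum_i\Var X_i=N\sum_k(1-\lambda_k)a_k^2\ge1.98\Big(a_1^2+3\sum_{k\ge2}a_k^2\Big).
\end{equation}
In particular $V\le NR$.

Let $s$ and $m$ be the sum and the median of three samples, so that their midrange is $(s-m)/2$. Put $L(t)=\int_t^1Q$. Then
\[
\E[ms]=6\int t(1-t)Q^2+6\int(2t-1)QL=6\int t(1-t)Q^2+6\int L^2=:2\mathcal B(Q,Q),
\]
and $N\E[\mh\bar x]=\frac12\E[(s-m)s]=\frac32V-\mathcal B(Q,Q)$. The symmetric form $\mathcal B$ is positive semidefinite, and $\mathcal B(p_1,\cdot)$ is the inner product with the cubic
\[
3\sqrt3\,\big[t(1-t)(2t-1)+t^2/2-t^3/3\big]=\text{const}+\tfrac35p_1-\tfrac{\sqrt{21}}{20}p_3 .
\]
Using $\frac{\sqrt{21}}{10}a_1a_3\le\frac1{20}a_1^2+\frac{21}{20}a_3^2$, we get
\[
N\E[\mh\bar x]\le0.9a_1^2+\tfrac{\sqrt{21}}{10}a_1a_3+1.5\sum_{k\ge2}a_k^2\le0.95a_1^2+2.55\sum_{k\ge2}a_k^2 .
\]
Together with \eqref{eq:spectral}, this gives \eqref{eq:cov}.
\end{proof}

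The second lemma is the integration by parts behind the van Trees inequality \cite{gill}.

\begin{lemma}\label{lem:ibp}
Let $\phi_k$ be finitely many bounded functions, and let $\xi_k$ be i.i.d.\ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $\PP$ have density proportional to $\exp(\sum_k\xi_k\phi_k)$ with respect to a fixed finite measure. The variables $\zeta_k=-\pi\tan(\pi\xi_k/2)$ are independent and centered, with variance $\pi^2$. For every smooth function $g$ of $\xi$,
\[
\E\Big[g\,N\!\int\phi_k\,d(\PP-\PP_N)\,\Big|\,\DN\Big]=\E[g\zeta_k+\partial_kg\mid\DN].
\]
\end{lemma}

\begin{proof}
The moments of $\zeta_k$ are elementary. The posterior density of $\xi$ vanishes at $\xi_k=\pm1$, and its logarithmic derivative in $\xi_k$ is $\zeta_k+N\int\phi_k\,d(\PP_N-\PP)$. Integrate by parts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection{Upper bound on the line}
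Write $X_i=Q(U_i)$, where $Q$ is the left-continuous quantile function and $U_i$ are uniform order statistics. Let $q_i$ be the mean of $Q$ on $[\frac{i-1}N,\frac iN]$, and let $\sigma_i^2=\Var X_i$, so that $\sum_i\sigma_i^2\le NR$. Sending $Z_i$ to the $i$-th of these quantile intervals shows that, for any $Z\in\R^N$,
\begin{equation}\label{eq:vector}
\T\Big(\frac1N\sum_i\delta_{Z_i},\PP\Big)-\T(\PP_N,\PP)\le\frac{\|Z-q\|^2-\|X-q\|^2}N .
\end{equation}

\begin{lemma}\label{lem:window}
For a window as in \eqref{eq:window}, let $G=\sum_iw_i\Var Y_i$ and $\Sigma=\sum_{|i-z|\le n/2}\sigma_i^2$. Then
\begin{align}
2\E\langle v,X-q\rangle&\ge G-C\Sigma/n,\label{eq:A}\\
\E\|v\|^2&\le CG+C\Sigma/n,\label{eq:B}\\
\textstyle\sum_{|i-z|\le n/5}\E Y_i^2&\le C\min\{bG,\Sigma\}.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
For two laws $\mu,\mu'$, the Cauchy--Schwarz inequality gives the bound $(\int f\,d\mu'-\int f\,d\mu)^2\le\chi^2(\mu'|\mu)\Var_\mu f$ of \cite{chr}. For Dirichlet laws $\mu,\mu'$ with integer parameters $(a_k),(a_k')$ of equal sum, and with $2a_k'>a_k$,
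\[
1+\chi^2(\mu'|\mu)=\prod_k\frac{\Gamma(a_k)\Gamma(2a_k'-a_k)}{\Gamma(a_k')^2}\le\exp\sum_k\frac{(a_k'-a_k)^2}{\min\{a_k,2a_k'-a_k\}} .
\]
The gaps cut out by $(U_i,U_j)$ are Dirichlet with parameters $(i,j-i,N+1-j)$. For $|i-z|\le2n/5$, compare $U_{i+b}$ with $U_i$, then $(U_i,U_{i+b})$ with $(U_{i-b},U_i)$, and then $(U_i,U_{i+b+1})$ with $(U_i,U_{i+b})$. The three divergences are at most $C$, $C$ and $C/b$. Therefore
\begin{align}
\E Y_i^2&\le C(\sigma_i^2+\sigma_{i+b}^2),\label{eq:h1}\\
\E(Y_i-Y_{i-b})^2&\le C(\Var Y_i+\Var Y_{i-b}),\label{eq:h2}\\
(\E[X_{i+b+1}-X_{i+b}])^2&\le Cb^{-1}\Var Y_i.\label{eq:h3}
\end{align}
Since $|v_i|\le\min\{w_i,w_{i-b}\}|Y_i-Y_{i-b}|+C(b/n)(Y_i+Y_{i-b})$, the first two bounds give \eqref{eq:B}. As $Y_i$ is a sum of $b$ spacings, \eqref{eq:h3} gives $(\E Y_i)^2\le C\sum_{j=i-b}^{i-1}\Var Y_j$. With \eqref{eq:h1}, this proves \eqref{eq:C}.

For \eqref{eq:A}, put $y_i=q_{i+b}-q_i$. Then
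\[
2\langle v,X-q\rangle=2\sum_iw_iY_i(Y_i-y_i)=\sum_iw_i(Y_i-y_i)^2+\sum_iw_iY_i^2-\sum_iw_iy_i^2 .
\]
The first sum on the right has mean at least $G$. It remains to show that
\begin{equation}\label{eq:jensen}
\E\sum_iw_iY_i^2\ge\sum_iw_iy_i^2-C\Sigma/n .
\end{equation}
For $|i-z|\le n/2$, let $\omega_i=Q(\frac{i+2b}N)-Q(\frac{i-2b}N)$. By the Berry--Esseen theorem for binomial variables, each of the events $NU_i>i+2b$ and $NU_i<i-2b$ has probability at least $c$. Hence $\omega_i^2\le C\sigma_i^2$.

Let $N_s=\#\{i:U_i\le s\}$, and let $dQ$ be the nonnegative Stieltjes measure of $Q$. Then $Y_i=\int\one\{i\le N_s<i+b\}\,dQ(s)$. Below, double integrals are against $dQ\otimes dQ$, and $s\le t$ denote the two variables in increasing order. We have
\[
\sum_iw_iY_i^2=\iint\big(W(N_s)-W(N_t-b)\big)_+ .
\]
Next, $y_i=\int_{i-1}^i\delta(x)\,dx$, where $\delta(x)=Q(\frac{x+b}N)-Q(\frac xN)\le\omega_{\lceil x\rceil}$. Also $|w_{\lceil x\rceil}-W'(x)|\le C/n$. Thus
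\[
\sum_iw_iy_i^2\le\int W'\delta^2+\frac{C\Sigma}n=\iint\big(W(Ns)-W(Nt-b)\big)_++\frac{C\Sigma}n .
\]
Let $\Omega$ be the set where the last integrand is positive. On $\Omega$ we have $N(t-s)<b$ and $|Ns-z|\le n/3+b$. So $s$ and $t$ both lie in $[\frac{i-2b}N,\frac{i+2b}N)$ for at least $b$ indices $i$ with $|i-z|\le n/2$. It follows that $\Omega$ has measure at most $b^{-1}\sum_i\omega_i^2\le C\Sigma/b$.

Since $|W''|\le C/n$ and $|W'''|\le C/n^2$, Taylor's formula gives, on $\Omega$,
\begin{align*}
\E W(N_s)&=W(Ns)+\tfrac12W''(Ns)\,Ns(1-s)+O(n^{-1/2}),\\
\E W(N_t-b)&=W(Nt-b)+\tfrac12W''(Nt-b)\,Nt(1-t)+O(n^{-1/2}).
\end{align*}
The two second-order terms differ by $O(b/n)$. By Jensen's inequality,
\[
\E\big(W(N_s)-W(N_t-b)\big)_+\ge W(Ns)-W(Nt-b)-Cn^{-1/2}\qquad\text{on }\Omega .
\]
Integrating over $\Omega$ proves \eqref{eq:jensen}.
\end{proof}

We now analyze Algorithm~\ref{alg:line}, for $\eta$ and $\alpha$ below a small constant. Each index lies in at most $C$ of the sets $\{|i-z|\le n_z/2\}$, and overlapping windows have comparable $n_z$. In particular $\sum_z\Sigma_z\le CNR$. At most $C\sqrt N$ indices lie in no block, so the number of atoms is at most
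\begin{equation}\label{eq:count}
C\sqrt N+C\sum_zk_z\sqrt{n_z}.
\end{equation}
For $i$ in a block of window $z$, the number $Z_i-\eta\mh$ is a nonnegative combination, of total weight $1-\eta$, of the $X_j$ with $|j-i|\le Cb$. For each residue modulo $b$, the length of the range of $Z$ on the block is thus at most a sum of $C$ nearby increments $Y_j$ with $j$ in that residue class. We square, and sum over residues and blocks. By \eqref{eq:round} and \eqref{eq:C}, rounding increases the risk by at most
\begin{equation}\label{eq:cost}
\frac CN\sum_z\frac{\min\{b_zG_z,\Sigma_z\}}{k_z^2}.
\end{equation}

With $\eta=\alpha=0$ and $k_z=\lceil C\varepsilon^{-1/2}\rceil$, the cost \eqref{eq:cost} is at most $\varepsilon R$. The count \eqref{eq:count} is at most $C\sqrt{N/\varepsilon}$, because the $n_z$ decrease geometrically.

For the bound without loss, expand $\|Z-q\|^2$. Lemma~\ref{lem:shrink}, \eqref{eq:A}, \eqref{eq:B} and the bounded overlap give
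\[
\E\|Z-q\|^2-\E\|X-q\|^2\le\Big(-\frac{\eta N}{25}+C\eta^2N^2+C\alpha\Big)R-(\alpha-C\alpha^2)\sum_z\frac{n_z}NG_z .
\]
Choose the constant $\eta N$ small, and then $\alpha$ small. The right side is then at most $-\frac\alpha2\sum_z\frac{n_z}NG_z$. By \eqref{eq:vector}, this gain covers the cost \eqref{eq:cost} if $k_z=\lceil C\sqrt{Nb_z/n_z}\,\rceil$ with $C$ large. The count \eqref{eq:count} is then at most $C\sqrt N\sum_zn_z^{1/4}\le CN^{3/4}$.

\subsubsection{Upper bound in the plane}
Algorithm~\ref{alg:plane} returns at most $C(K+N^{3/4})$ atoms, since each occupied square contributes at most $(k_A+1)^2$. By \eqref{eq:round} and Proposition~\ref{prop:akt}, its risk exceeds $R$ by at most
\[
\E\sum_A\frac{n_A\ell^2}{Nk_A^2}\le\frac{\E[\ell^2S^2]}{NK}\le\frac{CN}{K\log N}\,R .
\]
Take $K=CN/(\varepsilon\log N)$.

\subsubsection{Lower bounds}
Average \eqref{eq:def} over the priors of Proposition~\ref{prop:lower}. On the line this gives $cM^{-2}\le CN^{-3/2}+C\varepsilon/N$, which is the lower bound in (i). In the plane it gives $c(N/M)^{3/4}\le C+C\varepsilon\log^3N$, which is the linear bound in (ii).

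Now let $\PP$ be uniform on $[0,1]^d$, with $d\in\{2,3\}$. By a volume argument, any distribution with $M$ atoms has $\T\ge cM^{-2/d}$. It is known that $R\le C(\log N)/N$ for $d=2$ \cite{akt,ast}, and that $R\le CN^{-2/3}$ for $d=3$ \cite{gt}. Hence $M_2\ge cN/\log N$ and $M_3\ge cN$. Finally, $M_d$ is nondecreasing in $d$, because projecting an estimator onto a subspace that carries $\PP$ increases neither its error nor its number of atoms. \qed

\subsection{Proof of Proposition \ref{prop:lower}(a)}

Let $h_0=1,h_1,h_2,\dots$ be the Haar basis of $L^2(0,1)$, and let $\phi_k(x)=\int_0^xh_k$. Let $K\asymp\sqrt N$ be a power of two. Use the prior of Lemma~\ref{lem:ibp} with Lebesgue measure and $\phi_0,\dots,\phi_{K-1}$. At dyadic level $j$, the $\phi_k$ are tents on disjoint intervals, with height at most $2^{-j/2}$ and slope $\pm2^{j/2}$. Hence the density $f$ of $\PP$ always satisfies
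\[
c\le f\le C,\qquad|f(x)-f(y)|\le C|x-y|^{1/2}.
\]
Let $F,Q$ and $F_N,Q_N$ be the distribution and quantile functions of $\PP$ and $\PP_N$. Put $\bar F=\E[F\mid\DN]$ and $\bar Q=\E[Q\mid\DN]$.

We have $\langle F_N-F,h_k\rangle=\int\phi_k\,d(\PP-\PP_N)$. For $k<K$, Lemma~\ref{lem:ibp} with $g=1$ gives $\E\langle F_N-\bar F,h_k\rangle^2\le\pi^2/N^2$. For $k\ge K$, Jensen's inequality bounds the same quantity by $\frac CN\int\phi_k^2\le C/(Nk^2)$. Summing over $k$,
\begin{equation}\label{eq:cdf}
\E\|F_N-\bar F\|_{L^2}^2\le CN^{-3/2}.
\end{equation}

Let $e(t)=F(Q_N(t))-t$. This is the error of a uniform sample quantile, so $\|e(t)\|_4\le CN^{-1/2}$. As $|Q_N-Q|\le C|e|$, we get $\E\T(\PP_N,\PP)\le C/N$. Let $\hat f$ be the histogram with $K$ equal bins, truncated to the range $[c,C]$ of $f$. Given $\xi$ and $x_1$, the count in the bin of $x_1$ is one plus a binomial variable. Therefore
\[
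\|\hat f(x_1)-f(x_1)\|_4\le CK^{-1/2}+C\sqrt{K/N}\le CN^{-1/4}.
\]
Since $e=\int_Q^{Q_N}f$, we can write
\[
Q_N-Q=\frac e{\hat f(Q_N)}+r,\qquad|r|\le C|e|\,|\hat f-f|(Q_N)+C|e|^{3/2}.
\]
By the Cauchy--Schwarz inequality, $\E\|r\|_{L^2}^2\le CN^{-3/2}$. Now condition on $\DN$. We have $\E[e(t)\mid\DN]=\bar F(Q_N(t))-t$, and
\[
\int_0^1\big(\bar F(Q_N(t))-t\big)^2dt=\int_0^1(F_N-\bar F)^2\,d\bar F .
\]
Indeed, both sides equal the integral of $2|u-t|$ over the region between the diagonal and the graph of $F_N\circ\bar F^{-1}$. With \eqref{eq:cdf}, we conclude that $\E\|Q_N-\bar Q\|_{L^2}^2\le CN^{-3/2}$.

The quantile function $\widehat Q$ of $\PH$ is a step function with at most $M$ pieces, while $\bar Q$ has slope at least $c$. Hence $\|\widehat Q-\bar Q\|_{L^2}^2\ge cM^{-2}$. By orthogonality of conditional expectation,
\[
\E\T(\PH,\PP)-\E\T(\PP_N,\PP)=\E\|\widehat Q-\bar Q\|_{L^2}^2-\E\|Q_N-\bar Q\|_{L^2}^2 ,
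\]
and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:lower}(b)}

We construct a prior and a number $E\le CN\log^3N$ such that
\begin{align}
N\,\E\T(\PP_N,\PP)&\le E+CN,\label{eq:up}\\
N\,\E\T(\PH,\PP)&\ge E-CN+cN(N/M)^{3/4}.\label{eq:down}
\end{align}
These two bounds imply the proposition.

\subsubsection{The tree}
For $j\ge1$ put $L_j=2^{j/2}$ and $g_j=\lceil L_j/j^2\rceil$. Define $\ell_j=g_j+a_j$, where $a_j=\ell_{j-2}+\ell_{j-4}+\cdots$ and $a_1=a_2=0$. Since $a_{j+2}=2a_j+g_j$ and $\sum_jg_j/L_j<\infty$, we have $\ell_j\asymp L_j$. Let $\mathbf e_j$ be the horizontal unit vector for odd $j$ and the vertical one for even $j$. Starting from $\HH_0=\{0\}$, let $\HH_j$ be the union of the \emph{bar} $[-\ell_j\mathbf e_j,\ell_j\mathbf e_j]$ and the two copies $\HH_{j-1}\pm\ell_j\mathbf e_j$.

The set $\HH_{j-1}$ extends a distance $a_j$ in the directions $\pm\mathbf e_j$. So its two copies are at least $2g_j$ apart, and the four copies of $\HH_{j-2}$ are at least $g_{j-1}$ away from the bar of $\HH_j$. Thus $\HH_j$ is a tree. Put $\HH=\HH_J$ with $J=\lfloor\log_2N\rfloor$, and let $\rho$ be the path distance in $\HH$. We claim that
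\begin{equation}\label{eq:distortion}
\|y-y'\|^2\ge c\,\rho(y,y')^{3/2}-C\qquad\text{for }y,y'\in\HH .
\end{equation}
Take the smallest $j$ for which one copy of $\HH_j$ contains both points, so that $\rho(y,y')\le CL_j$. Suppose one point is on the bar of this copy, and the other is on the same bar or on one of the two bars attached to its ends. Then $\|y-y'\|\ge\rho(y,y')/\sqrt2$. In all other cases, $\|y-y'\|\ge\min\{g_j,g_{j-1}\}\ge cL_j^{3/4}$. This proves \eqref{eq:distortion}.

The \emph{vertices} are the points of $\HH\cap\mathbb Z^2$, and the root is the origin. An \emph{arm of level $j$} is half of the bar of a copy of $\HH_j$. There are $2^{J-j+1}$ such arms. A non-root vertex belongs to the arm that contains the edge to its parent, and has the level of that arm. The root has level $J$. From now on, $j$ denotes the level of the vertex $v$ under discussion. Let $T_v$ consist of $v$ and its descendants, and put
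\[
n_v=n_j=L_j/j^2,\qquad t_j=L_j^{1/4}.
\]
Then $\sum_vn_v\asymp N$ and $\sum_{u\in T_v}n_u\le CL_j^2$. Call $v$ \emph{interior} if it is farther than $t_j+1$ from both ends of its arm, and in that case let $B_v=\{u:\rho(u,v)\le t_j+1\}$. The root is not interior.

Two kinds of error terms sum to at most $CN$, and we call them \emph{negligible}:
\begin{itemize}
\item a term $Cn_j$ at every vertex, which covers $Cn_jj^pL_j^{-s}$ for fixed $p,s>0$;
\item a term $Cn_jj^{12}$ at the root and at $Ct_j$ vertices of every arm, because $\sum_j2^{-j}t_jn_jj^{12}<\infty$.
\end{itemize}

\subsubsection{The prior}
For a non-root vertex $v$, let $\psi_v=\one_{T_v}$ if $v$ is the end of its arm farthest from the root, and $\psi_v=\one_{\{v\}}$ otherwise. Use the prior of Lemma~\ref{lem:ibp} with the measure $\sum_vn_v\delta_v$ and the functions $\phi_v=L_j^{-1/4}\psi_v$. Write $\mu=N\PP_N$, $\nu=N\PP$ and $\theta=\sum_v\xi_v\phi_v$. At a vertex of level $j$, at most one $\psi_u$ of each level $k\ge j$ is nonzero, and none of lower level. Hence
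\[
\nu(v)=\kappa\,n_je^{\theta(v)},\qquad|\theta(v)|\le CL_j^{-1/4},\qquad\kappa=\frac N{\sum_un_ue^{\theta(u)}}\asymp1 .
\]
Define
\[
F_v=(\nu-\mu)(T_v),\qquad D_v=\frac{F_v}{\kappa n_j},\qquad E_v=\E[F_vD_v],\qquad E=\sum_vE_v .
\]
Here $F_v$ is the net mass that has to enter $T_v$, and $D_v$ is roughly the distance that mass near $v$ has to move. Given $\xi$, the variable $-F_v$ is a centered binomial with variance at most $CL_j^2$. So, for $2\le p\le12$,
\begin{equation}\label{eq:moments}
\|F_v\|_p\le CL_j,\qquad\|D_v\|_p\le Cj^2 .
\end{equation}
It follows that $E\le CN\sum_{j\le J}j^2\le CN\log^3N$.

Let $\widetilde D_v=D_v-\E[D_v\mid\DN]$. For non-root $v$, the indicator $\one_{T_v}$ is a sum of at most $\ell_j$ functions $\psi_u$ of level $j$. Apply Lemma~\ref{lem:ibp} to these $u$ with $g=1/\kappa$, for which $\partial_ug=g\int\phi_u\,d\PP$. Summing, we obtain
\[
\E[F_v/\kappa\mid\DN]=\E\Big[\kappa^{-1}\Big(L_j^{1/4}\sum_u\zeta_u+\PP(T_v)\Big)\,\Big|\,\DN\Big].
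\]
The right side has $L^2$ norm at most $CL_j^{3/4}$. Therefore
\begin{equation}\label{eq:posterior}
\|D_v-\widetilde D_v\|_2\le Cj^2L_j^{-1/4}.
\end{equation}

For interior $v$, define
\[
A_v=\frac{\max_{u\in B_v}|F_u|}{\min_{u\in B_v}\nu(u)},\qquad\widetilde A_v=\max_{u\in B_v}|\widetilde D_u| .
\]
For $u\in B_v$, the sets $T_u$ and $T_v$ differ by at most $t_j+1$ vertices of level $j$, so $\|F_u-F_v\|_p\le C\sqrt{t_jn_j}$. Taking a maximum over $B_v$ multiplies such a bound by at most $C\sqrt{t_j}$. With \eqref{eq:moments} and \eqref{eq:posterior}, we obtain, for $2\le p\le12$,
\begin{equation}\label{eq:local}
\big\|A_v-|D_v|\big\|_p\le Cj^2L_j^{-1/4},\qquad\big\|\widetilde A_v-|D_v|\big\|_2\le Cj^2L_j^{-1/8}.
\end{equation}
Since $E_v=\E[\kappa n_jD_v^2]$, this yields
\begin{equation}\label{eq:energy}
\E[\nu(v)A_v^2]\le E_v+Cn_j,\qquad\E[\nu(v)\widetilde A_v^2]\le E_v+Cn_j .
\end{equation}

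\subsubsection{Proof of \eqref{eq:up}}
We transport $\mu$ to $\nu$ along the tree. The edge between $v$ and its parent carries the mass $|F_v|$, in the direction given by the sign of $F_v$. The \emph{age} of a piece of mass is the number of edges it has crossed. Process the vertices in an order compatible with the directions. A vertex $v$ collects its own mass $\mu(v)$ and its inflow, keeps the oldest portion of size $\nu(v)$, and sends the rest along its outgoing edges. Let $O_v$ be its outflow, and let $\beta_v$ be the integral of the squared age over the mass it keeps. Then $N\T(\PP_N,\PP)\le\sum_v\beta_v$.

Call $v$ \emph{good} if it is interior and $A_v\le t_j-1$, and \emph{bad} otherwise. Let $v$ be good, and put $\nu_*=\min_{B_v}\nu$. For $1\le k\le t_j+1$, the mass of age at least $k$ that reaches $v$ along a given edge is at most
\[
\nu_*(A_v-k+1)_+ .
\]
To see this, consider the mass that crossed the $k$-th edge before $v$, which is at most $\nu_*A_v$. At each of the next $k-1$ vertices it is older than all other mass present. Each of these vertices therefore keeps at least $\nu_*$ of it, or all that is left. The displayed bound vanishes at $k=\lfloor t_j\rfloor+1$, so all ages at $v$ are less than $A_v+1$.

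If the good vertex $v$ has at most one incoming edge, it follows that
\[
\beta_v\le\nu(v)\sum_{k\ge1}(2k-1)\min\{1,(A_v-k+1)_+\}\le\nu(v)\big(A_v^2+\tfrac14\big).
\]
If it has two, then it keeps all of its inflow. In that case $|F_v|\le\nu(v)$ and $|D_v|\le C$, so
\[
\beta_v\le\nu(v)(A_v+1)^2\le Cn_j\big(1+(A_v-|D_v|)^2\big).
\]
By \eqref{eq:local} and \eqref{eq:energy}, the good vertices contribute at most $E+CN$ in expectation.

Now consider mass that ends at a bad vertex, and follow it from its last departure from a good vertex $u$, if there is one. After that step its age is at most $A_u+2$. Mass leaving a bad vertex $v$ is no older than any mass kept there, so its age is at most $s_v=(\beta_v/\nu(v))^{1/2}$. Its squared age thus grows by at most $2s_v+1$. Writing $\partial$ for the set of good vertices with a bad neighbor, we obtain
\[
\sum_{v\text{ bad}}\beta_v\le\sum_{v\in\partial}O_v(A_v+2)^2+\sum_{v\text{ bad}}O_v(2s_v+1).
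\]
Since $2s_vO_v\le\beta_v/2+2O_v^2/\nu(v)$, this gives
\[
\sum_{v\text{ bad}}\beta_v\le2\sum_{v\in\partial}O_v(A_v+2)^2+\sum_{v\text{ bad}}\Big(\frac{4O_v^2}{\nu(v)}+2O_v\Big).
\]
By \eqref{eq:moments} and \eqref{eq:local}, each summand has $L^2$ norm at most $Cn_jj^6$. The contribution of the non-interior vertices and their neighbors is therefore negligible. An interior vertex is bad with probability at most $\E(A_v+1)^2/t_j^2\le Cj^4L_j^{-1/2}$. By the Cauchy--Schwarz inequality, each remaining vertex contributes at most $Cn_jj^8L_j^{-1/4}$ in expectation, which is also negligible. This proves \eqref{eq:up}.

\subsubsection{Proof of \eqref{eq:down}}
Let $h:\HH\to\R$ vanish at the root, be linear on edges, and increase by $2\widetilde D_v$ from the parent of $v$ to $v$. Then $\E[h(y)\mid\DN]=0$ for every $y$. Let $\Pi:\R^2\to\HH$ be a measurable nearest-point map. Since $\mu$ and $\PH$ depend only on $\DN$ and on independent randomness,
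\[
\E\int h\,d\mu=0,\qquad\E\int h\circ\Pi\,d\PH=0 .
\]
Summation by parts gives $\int h\,d(\nu-\mu)=2\sum_v\widetilde D_vF_v$. By \eqref{eq:moments} and \eqref{eq:posterior}, replacing $\widetilde D_v$ by $D_v$ causes a negligible error in expectation. Hence $\E\int h\,d\nu\ge2E-CN$. Define
\[
\Gamma_v(x)=\|x-v\|^2+h(\Pi x)-h(v),\qquad\Gamma_v=\min_{x\in\operatorname{supp}\PH}\Gamma_v(x).
\]
Integrating $\Gamma_v(x)\ge\Gamma_v$ against an optimal coupling of $N\PH$ and $\nu$ gives
\begin{equation}\label{eq:dual}
N\,\E\T(\PH,\PP)\ge2E-CN+\sum_v\E[\nu(v)\Gamma_v].
\end{equation}

Put $\Lambda_v=1+\max_u|\widetilde D_u|(1+\rho(u,v))^{-1/4}$. If $u$ has level $k\ge j+2$, the path from $v$ to $u$ contains an arm of level $k-1$. So the level of any $u$ is at most $j+C\log(2+\rho(u,v))$. Moreover, at most $C(1+t)^2$ vertices lie within distance $t$ of any point. By \eqref{eq:moments},
\[
\E\Lambda_v^{12}\le C+C\sum_u\frac{(j+\log(2+\rho(u,v)))^{24}}{(1+\rho(u,v))^3}\le Cj^{24}.
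\]
Fix $x\in\R^2$ and let $t=\rho(\Pi x,v)$. Then $\|x-v\|\ge\frac12\|\Pi x-v\|$ and $|h(\Pi x)-h(v)|\le2\Lambda_vt(2+t)^{1/4}$. By \eqref{eq:distortion} and Young's inequality,
\begin{equation}\label{eq:crude}
\Gamma_v(x)\ge ct^{3/2}-C\Lambda_v^6 .
\end{equation}

Suppose that $v$ is interior. If $t\le t_j$, the segment from $\Pi x$ to $v$ lies in $\HH$. As $\Pi x$ is the point of this segment nearest to $x$, we have $\|x-v\|\ge t$. Thus $\Gamma_v(x)\ge t^2-2\widetilde A_vt\ge-\widetilde A_v^2$. If $t>t_j$, then \eqref{eq:crude} and the inequality $a-b\ge-b^2/(4a)$ give $\Gamma_v(x)\ge-C\Lambda_v^{12}t_j^{-3/2}$. By \eqref{eq:energy}, we conclude that $\E[\nu(v)\Gamma_v]\ge-E_v-Cn_j$. Since all $E_v$ are nonnegative, the interior vertices contribute at least $-E-CN$ to \eqref{eq:dual}.

For the other vertices we use \eqref{eq:crude}, whose negative part is negligible because $\E\Lambda_v^6\le Cj^{12}$. These vertices include the $2^J\ge N/2$ leaves, each of which has $\nu(v)\ge c$. At most $CM(1+t)^2$ leaves are within distance $t$ of the projected atoms of $\PH$. So if $N/M$ exceeds a large constant, half of the leaves are at distance at least $c\sqrt{N/M}$ from all of them. The positive part of \eqref{eq:crude} then contributes $cN(N/M)^{3/4}$. Otherwise this term can be absorbed in $-CN$. This proves \eqref{eq:down}. \qed

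\subsection{Proof of Proposition \ref{prop:fraction}}

Put $z_i=x_i-\eta(x_i-\mh)$, where $\eta N$ is a small constant. By Lemma~\ref{lem:shrink}, the distribution $\frac1N\sum_i\delta_{z_i}$ has risk at most $(1-c/N)R$. An optimal coupling sends $z_i$ to a probability measure $\nu_i$, and $\sum_i\nu_i=N\PP$. For independent $Y,Y'\sim\nu$, write $s(\nu)=\E\|Y-Y'\|$.

To \emph{split} an atom $z$ at scale $h$ is to replace it by equal masses at $z\pm h\mathbf e$, where $\mathbf e$ is a uniformly random coordinate vector. If $z$ was sent to $\nu$, send the two new atoms to the upper and lower halves of $\nu$ in the direction $\mathbf e$. The cost per unit mass changes by at most $h^2-h\,\E|\langle\mathbf e,Y-Y'\rangle|$, whose average over $\mathbf e$ is at most $h^2-hs(\nu)/d$.

Let $m=\lceil\alpha N\rceil$, where $\alpha=\alpha_d\le1/50$ is chosen below. Let $\delta$ be the infimum of the dyadic numbers $t$ such that there are $2m$ disjoint triples of samples, each inside one cube of the grid of side $t$. Choose such triples at scale $\delta$; if $\delta=0$, each consists of equal points. Merge the three points $z_i$ of each triple into their mean, and split the result at scale $2d^{3/2}\delta$. If $\nu$ is the average of their three targets, the merge adds at most $2\sqrt d\,\delta s(\nu)$ per unit mass. The two operations together thus add at most $4d^3\delta^2$ per unit mass, on average. Next, split $m$ of the other atoms, chosen uniformly at random, at scale $5d^{3/2}\delta$. The result has at most $N-m$ atoms. Given $\DN$, its expected cost has grown by at most
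\begin{equation}\label{eq:split}
\frac mN\big(49d^3\delta^2-5\sqrt d\,\delta\bar s\big),
\end{equation}
where $\bar s$ is the average of $s(\nu_i)$ over the indices outside the triples.

Let $G(r)=\int\min\{1,N\PP(B(y,r))\}\,d\PP(y)$, and let $r_*$ be the least $r\ge0$ with $G(r)\ge\frac12$. Since $\nu_i\le N\PP$, for $r<r_*$ we have $\sum_i(\nu_i\otimes\nu_i)\{\|Y-Y'\|>r\}\ge N/2$. Removing $6m\le N/4$ indices gives $\bar s\ge r_*/4$. So \eqref{eq:split} is nonpositive if $\delta\le r_*/K$, where $K=40d^3$.

Fix a dyadic $t>r_*/(2K)$, and put $\lambda_A=N\PP(A)$ for the cubes $A$ of side $t$. A ball of radius $r_*$ centered in $A$ is covered by the $D=(4K+1)^d$ cubes around $A$. Using $\lambda\min\{1,\lambda'\}\le\lambda\min\{1,\lambda\}+\lambda'\min\{1,\lambda'\}$ and then the Cauchy--Schwarz inequality,
\[
\frac N2\le NG(r_*)\le2D\sum_A\lambda_A\min\{1,\lambda_A\}\le2D\Big(N\sum_A\min\{\lambda_A,\lambda_A^3\}\Big)^{1/2}.
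\]
The number $n_A$ of samples in $A$ is binomial, and so $\E\lfloor n_A/3\rfloor\ge c\min\{\lambda_A,\lambda_A^3\}$. Hence $\sum_A\lfloor n_A/3\rfloor$ has mean at least $8\alpha N$, for a suitable $\alpha\asymp D^{-2}$. Changing one sample changes this sum by at most one, so McDiarmid's inequality gives $\Pr(\delta>t)\le e^{-32\alpha^2N}$. Taking $t\le r_*/K$, or letting $t\downarrow0$ if $r_*=0$, we get the same bound for $\Pr(\delta>r_*/K)$.

Finally, let $r$ be the second largest of the numbers $\|x_i-\E x_1\|$. The ball $B(\E x_1,r)$ contains at least $N-1$ samples and meets at most $2^d$ cubes of any side above $2r$. Thus $\delta\le4r$ for large $N$. Also $\E r^4\le\sum_{i<k}\E\|x_i-\E x_1\|^2\|x_k-\E x_1\|^2\le N^2V^2$. By the Cauchy--Schwarz inequality and $V\le NR$, the mean of \eqref{eq:split} is at most $Cd^3N^2e^{-16\alpha^2N}R$. For $N\ge N_d$, this is covered by the initial gain $cR/N$. \qed

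\subsection{Proof of Proposition \ref{prop:akt}}

As in \cite{akt}, we use a test function built from about $\log N$ scales. Let $(x_i')$ be an independent copy of the sample, and let $(s_i)$ be independent uniform signs. Swap $x_i$ and $x_i'$ when $s_i=-1$, and call the two resulting empirical distributions $\mu$ and $\mu'$. Each has the law of $\PP_N$, so $\E\T(\mu,\mu')\le4R$. Moreover,
\[
\mu-\mu'=\frac1N\sum_is_i(\delta_{x_i}-\delta_{x_i'}),
\]
while $\mu+\mu'$ does not depend on the signs. It suffices to show that
\begin{equation}\label{eq:conditional}
\E[\T(\mu,\mu')\mid\DN]\ge cN^{-2}\ell^2S^2\log N .
\end{equation}
From now on we condition on $\DN$. We may assume that $\ell>0$, and we rescale so that $\ell=1$. Halving the side at most quadruples the number of occupied squares, so $S\ge N^{3/4}/4$.

For an occupied square $A$ with center $z_A$, put $\zeta_A=n_A^{-1/2}\sum_{x_i\in A}s_i$. These variables are independent and centered, with variance one. Fix a smooth $\psi:\R^2\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and $0$ outside $B(0,1)$. With $J=\lfloor\frac18\log_2N\rfloor$, define
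\[
f_j(x)=\sum_A\zeta_A\,\psi\big(2^{-j}(x-z_A)\big),\qquad f=\sum_{j=1}^Jf_j .
\]
Then
\[
\E\int f\,d(\mu-\mu')\ge\frac JN\sum_A\sqrt{n_A}\,\big(1-\PP(B(z_A,2^J))\big).
\]
Any two balls of probability above $\frac12$ intersect. So at most $C4^J$ squares have $\PP(B(z_A,2^J))>\frac12$, and they contribute at most $C2^J\sqrt N\le S/2$ to $S$. Hence
\begin{equation}\label{eq:signal}
\E\int f\,d(\mu-\mu')\ge\frac{JS}{4N}.
\end{equation}

To control the increments of $f$, put
\[
g(y)=\max_j2^{-j}|f_j(y)|+\max_{k\ge0}\Big\|\sum_{j>k}\nabla f_j(y)\Big\|+\max_j2^j\sup_{B(y,2^j)}\|\nabla^2f_j\| .
\]
Bound the terms with $2^j\le\|x-y\|$ by their absolute values, and apply Taylor's formula at $y$ to the others. This gives
\begin{equation}\label{eq:lipschitz}
|f(x)-f(y)|\le C\|x-y\|\,(g(x)+g(y)).
\end{equation}
We claim that $\E g(y)^2\le CJ$ for every fixed $y$. At any point, at most $C4^j$ squares contribute to $f_j$. So each derivative of $f_j$ of order $a\le4$ has second moment at most $C4^{j(1-a)}$. Every entry of the first maximum therefore has second moment at most $C$. The same holds for the third maximum, by the Sobolev embedding $H^2\subset L^\infty$ on the rescaled ball. We bound the squares of these two maxima by sums of squares. The vector $\nabla f_j(y)$ only involves squares with $2^{j-1}<\|y-z_A\|<2^j$. These vectors are thus independent and centered, with second moments at most $C$, and Doob's inequality bounds the second maximum. This proves the claim.

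Integrate \eqref{eq:lipschitz} against an optimal coupling of $\mu$ and $\mu'$. By \eqref{eq:signal} and the Cauchy--Schwarz inequality,
\[
\frac{JS}{4N}\le C\big(\E\T(\mu,\mu')\big)^{1/2}\Big(\E\int g^2\,d(\mu+\mu')\Big)^{1/2}\le C\big(J\,\E\T(\mu,\mu')\big)^{1/2}.
\]
This is \eqref{eq:conditional}. \qed

\end{document}
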